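\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{dsfont}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ft}[1]{\widehat{\mathds{1}_{#1}}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Fourier phase retrieval among all measurable sets]{Fourier Phase Retrieval for Smooth Positively Curved Convex Bodies among All Measurable Sets}
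\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a convex body from the magnitude of the Fourier transform of its indicator function, when the competing sets are only assumed to be measurable. Let $d\ge2$, and let $K\subset\R^d$ be a convex body with $C^\infty$ boundary and everywhere positive Gauss curvature. We prove that every measurable set $E$ with $|\ft{E}|=|\ft{K}|$ is, up to a null set, a translate of $K$ or of $-K$. Bianchi had proved this when $E$ is itself a sufficiently smooth, positively curved convex body.

We deduce that the recovery of such a body is qualitatively stable among all measurable sets, and that a Baire-typical convex body is determined among all measurable sets in every dimension $d\ge 2$. In $\R^3$, a separate argument shows that $E$ must be convex as soon as $K$ has inner and enclosing tangent balls of fixed radii. The corresponding question for arbitrary convex bodies is not settled here.
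\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fourier phase retrieval for indicator functions}
A diffraction experiment on a homogeneous object $\Omega\subset\R^d$ records $|\ft{\Omega}|$, where
\[
\widehat f(\xi):=\int_{\R^d}f(x)e^{-\ri x\cdot\xi}\,dx .
\]
The same information is carried by the \emph{covariogram} $g_\Omega(x):=|\Omega\cap(\Omega+x)|$, since $\widehat{g_\Omega}=|\ft{\Omega}|^2$. Most uniqueness theorems for this problem compare a convex body with other convex bodies. Convexity is then prior information, and the theorems do not exclude that a set with cavities, or with infinitely many components, produces the same data.

On the line this difficulty does not arise. Xia and Xu \cite{XX} study finite unions of intervals as a model for general sets. They show that the Fourier magnitude determines the number of intervals, that it determines the set when this number is at most two, and that uniqueness can fail for three or more. In particular, no non-convex union of intervals can imitate an interval. The underlying reason is that the covariogram determines the perimeter \cite{Galerne}, which in one dimension counts components. In higher dimensions the perimeter gives no such control. This paper removes the prior information for smooth, positively curved bodies in every dimension.

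\subsection{Problem formulation}
Sets that differ by a null set are identified. A convex body is a compact convex set with non-empty interior. It is of class $C^r_+$ if its boundary is $C^r$ and has positive Gauss curvature everywhere.

\begin{defn}
\begin{enumerate}[(i)]
\item We write $E\sim K$ if $E=K+x$ or $E=-K+x$ for some $x\in\R^d$. We set $\dist(E,K):=\inf\{|E\,\triangle\,K'|:K'\sim K\}$.
\item A convex body $K$ is \emph{determined among all measurable sets} if $E\sim K$ for every measurable set $E$ of finite measure such that
\begin{equation}\label{eq:data}
|\ft{E}|=|\ft{K}|\quad\text{on }\R^d .
\end{equation}
\end{enumerate}
\end{defn}

We consider two questions.
\begin{enumerate}[{\bf Problem 1.}]
\item Which convex bodies are determined among all measurable sets? When does \eqref{eq:data} at least force $E$ to be convex?
\item If $|\ft{E}|$ is only close to $|\ft{K}|$, must $\dist(E,K)$ be small?
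\end{enumerate}

\subsection{Our contribution}
The main result answers Problem 1 for bodies of class $C^\infty_+$.

\begin{thm}\label{thm:main}
Let $d\ge2$. Every convex body $K\subset\R^d$ of class $C^\infty_+$ is determined among all measurable sets.
\end{thm}

\begin{rem}
Convexity of $K$ cannot be dropped. The sets $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ have the same differences, so small equal balls centered at these points of a line in $\R^d$ form two inequivalent smooth sets with the same Fourier magnitude. For $d\ge4$, convexity alone does not suffice either, because $K_1\times K_2$ and $K_1\times(-K_2)$ have the same covariogram \cite{Bianchi05}.
\end{rem}

Theorem~\ref{thm:main} yields a qualitative answer to Problem 2, and it extends to most convex bodies in the sense of Baire category.

\begin{thm}\label{thm:stable}
Let $d\ge2$.
\begin{enumerate}[(i)]
\item Let $K$ be of class $C^\infty_+$. For every $\epsilon>0$ there is $\delta=\delta(K,\epsilon)>0$ such that every measurable set $E$ of finite measure with $\bigl\||\ft{E}|-|\ft{K}|\bigr\|_2<\delta$ satisfies $\dist(E,K)<\epsilon$.
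\item The convex bodies that are determined among all measurable sets form a residual subset of the space of convex bodies in $\R^d$ with the Hausdorff metric.
\end{enumerate}
\end{thm}

In three dimensions, convexity can be recognized under much weaker regularity. The next theorem applies in particular to all bodies of class $C^2_+$.

\begin{thm}\label{thm:three}
Let $K\subset\R^3$ be a convex body. Suppose there are $R_1,R_2>0$ such that each point of $\partial K$ lies on the boundary of a ball of radius $R_1$ contained in $K$, and on the boundary of a ball of radius $R_2$ containing $K$. Then every measurable set $E$ of finite measure satisfying \eqref{eq:data} is convex.
\end{thm}

We do not decide whether \eqref{eq:data} forces $E$ to be convex for an arbitrary convex body $K$.

The proof of Theorem~\ref{thm:main} runs as follows. On each complex line $\CC\theta$ with $\theta$ real, $\ft{E}$ arises from $\ft{K}$ by conjugating some of the zeros. The pattern of conjugated large zeros does not depend on $\theta$, but it may a priori be any set of integers. We first show that $E$ fills a collar along the boundary of its convex hull. This gives the pattern a spectral gap and forces it to be eventually periodic. A non-constant periodic pattern produces cavities. The leading term of their volume below a supporting hyperplane then has opposite signs in the directions $\theta$ and $-\theta$, which is impossible.

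\subsection{Related work}

\subsubsection{Convex competitors}
Among convex bodies, the covariogram determines every planar convex body \cite{AB}, every three-dimensional polytope \cite{Bianchi09}, and a Baire-typical body in any dimension \cite{GSW}. For general convex bodies in $\R^3$, see the recent preprint \cite{LLSY}.

The closest earlier result is due to Bianchi \cite{Bianchi16}. He proves that $g_H=g_K$ implies $H\sim K$ when \emph{both} $H$ and $K$ are convex bodies of class $C_+^{r(d)}$, for an explicit $r(d)$. His proof uses Kobayashi's description of the large complex zeros of $\ft{K}$ \cite{Kobayashi}, together with their analytic dependence on the direction. We borrow both ingredients in Section~\ref{sec:zeros}. For a smooth convex competitor, either almost all or almost none of the large zeros are conjugated. The new task here is to exclude every other pattern.

\subsubsection{Non-convex competitors}
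Benassi, Bianchi and D'Ercole \cite{BBD} prove that a planar set with the covariogram of a convex body is convex in two cases. The first is that of regular compact sets whose interior has at most two components, and the second is that of sets bounded by finitely many disjoint simple polygonal curves. Centrally symmetric convex bodies are determined among all measurable sets by a standard application of the Brunn--Minkowski inequality, recalled in Lemma~\ref{lem:basic}. Radially symmetric sets are covered by a theorem of Lawton \cite{Lawton}. None of these results applies to a non-symmetric body in dimension $d\ge3$.

\subsubsection{Other tools}
The description of one-dimensional ambiguities by conjugation of zeros goes back to Akutowicz \cite{Akutowicz} and Walther \cite{Walther}. The passage from a spectral gap to periodicity is Szeg\H o's argument for power series with finitely many distinct coefficients \cite{Szego}. In Section~\ref{sec:main} we use De Giorgi's iteration. Standard facts on convex bodies and on sets of finite perimeter are taken from \cite{Schneider} and \cite{AFP}.

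\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and recalls the asymptotics of $\ft{K}$. Section~\ref{sec:zeros} describes the zeros of $\ft{E}$, Section~\ref{sec:collar} constructs the collar, and Section~\ref{sec:periodic} proves periodicity. Theorems~\ref{thm:main}, \ref{thm:stable} and \ref{thm:three} are proved in Sections~\ref{sec:main}, \ref{sec:stable} and \ref{sec:three}.

\section{Preliminaries}\label{sec:prelim}

Let $K$ be a convex body, let $E$ satisfy \eqref{eq:data}, and put
\[
H:=\conv(\supp\one_E),\qquad U:=H\setminus E .
\]
We write $h_L$ for the support function of a convex body $L$. The reduced boundary of $E$ is $\partial^*E$, and $\nu$ denotes the outer unit normal.

\begin{lem}\label{lem:basic}
\begin{enumerate}[(i)]
\item We have $|E|=|K|$, and $H$ is a convex body with $H-H=K-K$.
\item The set $E$ has finite perimeter, and
$\int_{\partial^*E}\varphi(\nu)\,d\cH^{d-1}=\int_{\partial K}\varphi(\nu)\,d\cH^{d-1}$
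for every even continuous function $\varphi$ on $\mathbb S^{d-1}$.
\item If $K$ is centrally symmetric, then $E\sim K$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $g_E=g_K$. Part (i) follows because $g_E(0)=|E|$ and $\supp g_E$ is the closure of $\supp\one_E-\supp\one_E$.

By \cite{Galerne}, a set of finite measure has finite perimeter exactly when its covariogram is Lipschitz. In that case the one-sided derivative of $g_E$ at $0$ in direction $u$ is $-\frac12\int_{\partial^*E}|\nu\cdot u|\,d\cH^{d-1}$. The functions $\nu\mapsto|\nu\cdot u|$ span a dense subspace of the even continuous functions, which gives (ii).

If $K$ is symmetric, the Brunn--Minkowski inequality gives $|E|\le|H|\le2^{-d}|H-H|=|K|$. Hence $E=H$. By the equality case, $H$ is symmetric, so it is a translate of $\frac12(K-K)$ and thus of $K$.
\end{proof}

From here to the end of Section~\ref{sec:main}, $K$ is of class $C^\infty_+$ and is not centrally symmetric. Set
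\[
w(\xi):=h_K(\xi)+h_K(-\xi)=h_H(\xi)+h_H(-\xi),\qquad \Sigma:=\{\theta\in\R^d:w(\theta)=1\},
\]
and let $p:=(d+1)/2$ and $s_*:=\pi(p+1)$. The hypersurface $\Sigma$ is smooth, compact, connected and symmetric. For $\theta\in\Sigma$ and $s\in\CC$, define
\[
F_K(\theta,s):=e^{\ri sh_K(\theta)}\ft{K}(s\theta),\qquad
F_A(\theta,s):=e^{\ri sh_H(\theta)}\ft{A}(s\theta)\quad(A=E,H,U).
\]
In each of the four cases,
\[
F_A(\theta,s)=\int_0^1 r_A(\theta,t)e^{\ri st}\,dt .
\]
Here $r_A(\theta,\cdot)\ge0$ is the density of the image of $\one_A\,dx$ under the \emph{depth} function, which is $h_K(\theta)-x\cdot\theta$ for $A=K$ and $h_H(\theta)-x\cdot\theta$ otherwise.

Implicit constants may depend on $K$, on $E$ and on the order of an expansion or a derivative. They are always uniform in $\theta$.

\begin{lem}\label{lem:PL}
Let $r\in L^1(\R)$ be supported in $[t_1,t_2]$. Suppose that $F(s)=\int r(t)e^{\ri st}dt$ satisfies $|F(s)|\le(1+|s|)^{-p}$ on $\R$. Then
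\[
|F(s)|\lesssim(1+|s|)^{-p}\max\{|e^{\ri t_1s}|,|e^{\ri t_2s}|\},\qquad s\in\CC .
\]
\end{lem}

\begin{proof}
Apply the Phragm\'en--Lindel\"of principle to $(s+\ri)^pe^{-\ri t_1s}F(s)$ in the upper half-plane, and to $(s-\ri)^pe^{-\ri t_2s}F(s)$ in the lower half-plane.
\end{proof}

The next expansion is classical; see \cite{Herz,Kobayashi}. We take the branch of $(-\ri s)^p$ that is positive on the positive imaginary axis.

\begin{lem}\label{lem:exp}
Let $L$ be a body of class $C^\infty_+$ with $L-L=K-K$, and define $F_L$ and $r_L$ using $h_L$. For every $N\ge1$, and for $\re s\ge0$ and $|s|\ge1$,
\begin{equation}\label{eq:exp}
(-\ri s)^pF_L(\theta,s)=a_N^L(\theta,s)-e^{\ri(s-s_*)}b_N^L(\theta,s)+O\bigl(|s|^{-N}(1+|e^{\ri s}|)\bigr).
\end{equation}
Here $a_N^L$ and $b_N^L$ are polynomials in $1/s$ whose coefficients are smooth in $\theta$. Their constant terms are $\alpha_L(\theta)$ and $\alpha_L(-\theta)$, where
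\[
\alpha_L(\theta):=(2\pi)^{(d-1)/2}|\theta|^{-p}\kappa_L(\theta)^{-1/2}
\]
and $\kappa_L(\theta)$ is the Gauss curvature at the point with outer normal $\theta/|\theta|$. The error bound also holds for all $\theta$-derivatives of the error.
\end{lem}

\begin{proof}
By the Morse lemma with parameters, $r_L(\theta,t)=(t(1-t))^{p-1}\phi(\theta,t)$, where $\phi$ is smooth on $\Sigma\times[0,1]$ and $\Gamma(p)\phi(\theta,0)=\alpha_L(\theta)$. Moreover, $r_L(\theta,1-t)=r_L(-\theta,t)$.

Fix an integer $n\ge N+p$. Write $\phi=\phi_0+(t(1-t))^n\phi_1$, with $\phi_0$ polynomial in $t$ and $\phi_1$ smooth. After $n$ integrations by parts, the contribution of $\phi_1$ falls within the error term. The contribution of $\phi_0$ is a linear combination, with smooth coefficients, of derivatives of $e^{\ri s/2}s^{1/2-p}J_{p-1/2}(s/2)$. Hankel's expansion of the Bessel function now gives \eqref{eq:exp}. The two leading terms of $F_L$ are $\alpha_L(\theta)(-\ri s)^{-p}$ and $\alpha_L(-\theta)(\ri s)^{-p}e^{\ri s}$.
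\end{proof}

Define
\[
\ell(\theta):=\log\frac{\alpha_K(-\theta)}{\alpha_K(\theta)} .
\]
This function is smooth and odd. By Minkowski's uniqueness theorem, $\kappa_K$ determines $K$ up to translation. Since $K$ is not symmetric, $\ell\not\equiv0$.

\section{The zeros of the Fourier transform}\label{sec:zeros}

Outside the unit discs centered at the points $s_*+2\pi k+\ri\ell(\theta)$, $k\in\Z$, we have
$|1-e^{\ell(\theta)+\ri(s-s_*)}|\gtrsim1+|e^{\ri s}|$.
Also $F_A(\theta,-\bar s)=\overline{F_A(\theta,s)}$. By \eqref{eq:exp} and Rouch\'e's theorem, there are $k_0$ and $Y$, independent of $\theta$, such that all zeros of $F_K(\theta,\cdot)$ lie in $|\im s|<Y$. They consist of
\begin{enumerate}[(a)]
\item simple zeros $s_k(\theta)=s_*+2\pi k+\ri\ell(\theta)+O(1/k)$ for $k\ge k_0$;
\item their mirror images $-\overline{s_k(\theta)}$;
\item finitely many zeros in the rectangle $\Pi:=\{|\re s|<s_*+(2k_0-1)\pi,\ |\im s|<Y\}$.
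\end{enumerate}
By the implicit function theorem and the last assertion of Lemma~\ref{lem:exp}, each $\theta$-derivative of $s_k(\theta)-2\pi k$ is bounded uniformly in $k$. Put
\begin{equation}\label{eq:beta}
\beta_k(\theta,s):=\frac{(s-\overline{s_k})(s+s_k)}{(s-s_k)(s+\overline{s_k})}
=1+\frac{4\ri s\im s_k}{(s-s_k)(s+\overline{s_k})}.
\end{equation}

\begin{prop}\label{prop:flip}
There is a set $\cS\subset\{k_0,k_0+1,\dots\}$, independent of $\theta$, such that
\begin{equation}\label{eq:flip}
F_E=F_K\cdot B,\qquad B:=B_0\prod_{k\in\cS}\beta_k .
\end{equation}
Here $B_0(\theta,\cdot)$ is a quotient of two polynomials of equal degree with zeros in $\Pi$. Moreover:
\begin{enumerate}[(i)]
\item $|B|$ is bounded above and below by positive constants for $|\im s|\ge Y+1$;
\item $h_H$ is smooth on $\R^d\setminus\{0\}$;
\item every $\theta$-derivative of $F_E$ is bounded on $\Sigma\times\R$.
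\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1: Choose $\cS$.}
By \eqref{eq:data}, $F_E(\theta,s)F_E(\theta,-s)=F_K(\theta,s)F_K(\theta,-s)$ for all $s\in\CC$. Thus the multisets $Z_E$ and $Z_K$ of zeros satisfy
\begin{equation}\label{eq:multi}
Z_E\cup\overline{Z_E}=Z_K\cup\overline{Z_K}.
\end{equation}
Hence, for each $k\ge k_0$, the function $F_E(\theta,\cdot)$ has exactly one zero in $\{s_k,\overline{s_k}\}$, and that zero is simple. Apart from these zeros and their mirror images, it has only zeros in $\Pi$, and as many of them as $F_K(\theta,\cdot)$.

We now argue as in \cite{Bianchi16}. For $u\in\mathbb S^{d-1}$, the number $z_k(u):=s_k(u/w(u))/w(u)$ is a simple zero of $z\mapsto\ft{K}(zu)$ and is continuous in $u$. Since $\ft{K}$ is entire, $z_k$ is real analytic. The two real-analytic functions $\ft{E}(z_k(u)u)$ and $\ft{E}(\overline{z_k(u)}u)$ have product zero on the connected manifold $\mathbb S^{d-1}$. So one of them vanishes identically. Let $\cS$ be the set of $k$ for which the second does.

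\textbf{Step 2: Prove \eqref{eq:flip} and (i).}
Let $B_0$ be the product of $1-s/\zeta$ over the zeros $\zeta\in\Pi$ of $F_E$, divided by the same product for $F_K$. By \eqref{eq:multi}, $|B_0|=1$ on $\R$. The power sums of these zeros are integrals over $\partial\Pi$ involving the logarithmic derivatives of $\ft{E}(s\theta)$ and $\ft{K}(s\theta)$. Therefore the numerator and denominator of $B_0$ are smooth in $\theta$.

Since $\sum_k|1/s_k-1/\overline{s_k}|<\infty$ and $\ft{E}(0)=\ft{K}(0)$, Hadamard's factorization theorem gives
\begin{equation}\label{eq:had}
\ft{E}(s\theta)=e^{-\ri\gamma(\theta)s}\,\ft{K}(s\theta)\,B(\theta,s).
\end{equation}
The number $\gamma(\theta)$ is real because $|B|=1$ on $\R$.

If $|\im\zeta|<Y$ and $|\im s|\ge Y+1$, then
\[
\left|\log\left|\frac{s-\bar\zeta}{s-\zeta}\right|\right|\lesssim\frac{|\im s|}{|s-\re\zeta|^2}.
\]
The sum of the right side over the zeros of types (a) and (b) is bounded. This proves (i).

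As $y\to+\infty$, we have $y^{-1}\log\ft{E}(\ri y\theta)\to h_H(\theta)$ and $y^{-1}\log\ft{K}(\ri y\theta)\to h_K(\theta)$. By (i) and \eqref{eq:had}, $\gamma=h_H-h_K$. This is \eqref{eq:flip}.

\textbf{Step 3: Prove (ii) and (iii).}
Let $|\im s|=Y+1$. By \eqref{eq:beta}, $|\beta_k|\gtrsim1$, and $\beta_k-1$ and each of its $\theta$-derivatives are
\[
O\left(\frac{|s|}{|s-2\pi k|\,|s+2\pi k|}\right).
\]
The sum of these bounds over $k$ is $O(\log(2+|s|))$. Hence $B$ is smooth in $\theta$, and its derivatives of order $n$ are $O(\log^n(2+|s|))$. Taking $s=\ri(Y+1)$ in \eqref{eq:had} shows that $\gamma$ is smooth. This proves (ii).

On the same two lines, all $\theta$-derivatives of $F_K$ are $O(|s|^{-p})$ by Lemma~\ref{lem:exp}. So every $\theta$-derivative of $F_E=F_KB$ is bounded there. Each such derivative is entire in $s$ and has polynomial growth in the strip between the lines. The Phragm\'en--Lindel\"of principle gives (iii).
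\end{proof}

\section{A collar along the boundary of the convex hull}\label{sec:collar}

\begin{prop}\label{prop:collar}
The body $H$ is of class $C^\infty_+$, and $\supp\one_U$ lies in the interior of $H$.
\end{prop}

\begin{proof}
\textbf{Step 1: Prove that $H$ is of class $C^\infty_+$.}
Since $h_H$ is smooth, it suffices to show that $\nabla^2h_H(\theta)$ is non-degenerate on $\theta^\perp$. Let $x_0=\nabla h_H(\theta)$. If $x\in H$ has depth at most $t$, then $x\cdot(\theta+\eta)\le h_H(\theta+\eta)$ gives
\[
(x-x_0)\cdot\eta\le t+\tfrac12\nabla^2h_H(\theta)[\eta,\eta]+O(|\eta|^3)
\]
for small $\eta$. Taking $|\eta|=t^{1/2}$ shows that the cap of depth $t$ has width $O(t^{1/2})$ in each direction of $\theta^\perp$.

If $\nabla^2h_H(\theta)$ had a null vector in $\theta^\perp$, then taking $|\eta|=t^{1/3}$ would give width $O(t^{2/3})$ in that direction. The cap would have volume $o(t^p)$, and so $F_H(\theta,\ri y)=o(y^{-p})$ as $y\to+\infty$. This is impossible, because Proposition~\ref{prop:flip}(i) and \eqref{eq:exp} give
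\[
F_H(\theta,\ri y)\ge F_E(\theta,\ri y)\gtrsim F_K(\theta,\ri y)\gtrsim y^{-p}.
\]

\textbf{Step 2: Locate the reduced boundary.}
For $\theta\in\Sigma$ and $c\in\R$, put
\[
X(\theta,c):=\nabla h_H(\theta)-c\nabla w(\theta)=(1-c)\nabla h_H(\theta)+c\nabla h_H(-\theta).
\]
We claim that if $x\in\partial^*E$ and $\nu(x)$ is parallel to $\theta_0\in\Sigma$, then $x=X(\theta_0,c)$ for some $c$.

Suppose not. Then $\theta_0$ is not a critical point of $\theta\mapsto x\cdot\theta-h_H(\theta)$ on $\Sigma$. Choose $\psi\in C^\infty(\Sigma)$ with $\psi(\theta_0)=1$, whose support contains no critical point and does not contain $-\theta_0$. Choose a non-zero, non-negative $\varphi\in C_c^\infty(1,2)$. Define $\mu(s\theta):=\varphi(s)\psi(\theta)$ for $s\ge0$, and set
\[
I_R:=(2\pi)^{-d}\int_{\R^d}e^{\ri x\cdot\xi}\mu(\xi/R)\,\ft{E}(\xi)\,d\xi .
\]
In the coordinates $\xi=s\theta$, the integrand is $e^{\ri s(x\cdot\theta-h_H(\theta))}F_E(\theta,s)\psi(\theta)\varphi(s/R)$, and $d\xi$ is $s^{d-1}ds$ times a smooth density on $\Sigma$. Integrating by parts $d+1$ times in $\theta$ and using Proposition~\ref{prop:flip}(iii), we get $I_R\to0$ as $R\to\infty$.

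On the other hand, $I_R=\int\check\mu(y)\one_E(x-y/R)\,dy$, where $\check\mu$ is the inverse Fourier transform of $\mu$. At a point of the reduced boundary, the dilates of $E$ converge locally in measure to a half-space. Therefore
\[
|I_R|\longrightarrow\left|\int_{y\cdot\nu(x)>0}\check\mu(y)\,dy\right|=\frac1{2\pi}\int_1^2\varphi(s)\,\frac{ds}{s}>0 .
\]
This contradiction proves the claim.

\textbf{Step 3: Construct the collar.}
By Step 1, $X(\cdot,0)$ is a diffeomorphism from $\Sigma$ onto $\partial H$. Also $\theta\cdot\partial_cX=-1$. Hence, for small $c_0>0$, the map $X$ is a diffeomorphism from $\Sigma\times(-c_0,c_0)$ onto a neighborhood of $\partial H$. The Hessians of $h_H$ and $w$ at $\theta$ annihilate $\theta$. So the hypersurface $X(\Sigma,c)$ has normal $\theta$ at $X(\theta,c)$.

Since $H$ is strictly convex, $X(\Sigma\times[c_0,1-c_0])$ is a compact subset of its interior. Choose $c_1\in(0,c_0)$ so that $W:=X(\Sigma\times(0,c_1))$ avoids this set.

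Let $x=X(\theta,c)\in\partial^*E$ with $0<c<c_1$, and let $\nu(x)$ be parallel to $\theta'\in\Sigma$. By Step 2, $x=X(\theta',c')=X(-\theta',1-c')$ for some $c'$. The number $c'$ is the depth of $x$ in direction $\theta'$, so $0<c'<1$. By the choice of $W$, one of $c'$ and $1-c'$ is less than $c_0$. Injectivity of $X$ gives $\theta'=\pm\theta$.

Thus, in $W$, the distributional gradient of $\one_E$ is normal to the hypersurfaces $X(\Sigma,c)$. Since $\Sigma$ is connected, $\one_E\circ X$ is a function of $c$ alone on $\Sigma\times(0,c_1)$. This function takes the values $0$ and $1$, and it has bounded variation by Lemma~\ref{lem:basic}(ii). It is therefore constant for small $c>0$. The constant is $1$, because $H=\conv(\supp\one_E)$.
\end{proof}

Consequently there is $\varepsilon\in(0,1)$ such that $r_U(\theta,t)=0$ for all $\theta$ and all $t<\varepsilon$. On the real line, $|F_U|\le|F_H|+|F_K|\lesssim(1+|s|)^{-p}$. Lemma~\ref{lem:PL} for $F_U$, together with \eqref{eq:exp} for $H$, gives
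\begin{equation}\label{eq:upper}
(-\ri s)^pF_E(\theta,s)=a_N^H(\theta,s)+O\bigl(|s|^{-N}+e^{-\varepsilon\im s}\bigr)
\end{equation}
for $\re s\ge0$, $\im s\ge0$ and $|s|\ge1$.

\section{Periodicity of the conjugated zeros}\label{sec:periodic}

\subsection{A spectral gap}
Let $\sigma_k=1$ if $k\in\cS$, and $\sigma_k=0$ otherwise.

\begin{lem}\label{lem:periodic}
The sequence $(\sigma_k)$ is eventually periodic.
\end{lem}

\begin{proof}
Fix $\theta$ with $\ell:=\ell(\theta)\ne0$. Call $(\sigma_k^*)_{k\in\Z}$ a \emph{limit sequence} if it is the pointwise limit of $(\sigma_{k+k_j})_k$ for some $k_j\to+\infty$.

\textbf{Step 1: Every limit sequence has a spectral gap.}
Fix a sufficiently large $Y_1>Y+2$. By \eqref{eq:exp} and \eqref{eq:upper},
\[
B=\frac{F_E}{F_K}=\frac{\alpha_H(\theta)}{\alpha_K(\theta)}+O\bigl(|s|^{-1}+e^{-\varepsilon\im s}\bigr)
\]
for $\re s\ge0$ and $\im s\ge Y_1-1$. Cauchy's estimate and Proposition~\ref{prop:flip}(i) give $\partial_sB/B=O(|s|^{-1}+e^{-\varepsilon\im s})$ for $\re s\ge1$ and $\im s\ge Y_1$.

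Evaluate $\partial_sB/B$ at $s+s_*+2\pi k_j$ using \eqref{eq:flip}, and let $j\to\infty$. The contributions of $B_0$ and of the mirror images tend to zero. By dominated convergence, the limit is
\[
G(s):=\sum_{k\in\Z}\sigma_k^*\left(\frac1{s-2\pi k+\ri\ell}-\frac1{s-2\pi k-\ri\ell}\right).
\]
Hence $|G(s)|\lesssim e^{-\varepsilon\im s}$ for $\im s\ge Y_1$.

Let $\varphi\in C_c^\infty(0,\varepsilon)$. Moving the contour upward shows that $\int_\R G(x+\ri Y_1)\widehat\varphi(x)\,dx=0$. Moreover,
\[
\frac1{x+\ri Y_1+\ri\ell}-\frac1{x+\ri Y_1-\ri\ell}=2\ri\int_0^\infty e^{\ri xt-Y_1t}\sinh(\ell t)\,dt .
\]
The factor $e^{-Y_1t}\sinh(\ell t)$ has no zero in $(0,\varepsilon)$, so we conclude that
\begin{equation}\label{eq:gap}
\sum_{k\in\Z}\sigma_k^*\int_0^1\psi(t)e^{-2\pi\ri kt}\,dt=0\qquad\text{for all }\psi\in C_c^\infty(0,\varepsilon).
\end{equation}

\textbf{Step 2: Apply Szeg\H o's argument.}
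Choose a smooth function $\chi$ on $\R/\Z$ that vanishes on $[\varepsilon/3,2\varepsilon/3]$, with $1-\chi$ compactly supported in $(0,\varepsilon)$. A proper closed arc of the unit circle has logarithmic capacity less than $1$. So there is a monic polynomial $q$ with $|q(e^{2\pi\ri t})|\le1/2$ on $\supp\chi$.

The $C^1$ norm of $\chi(t)q(e^{2\pi\ri t})^n$ is $O(n2^{-n})$. Fix $n$ so large that the Fourier coefficients of this function have absolute sum less than $1/4$. Write $q^n=\sum_{j=0}^Dq_jz^j$, where $q_D=1$. By \eqref{eq:gap}, every limit sequence satisfies $|\sum_jq_j\sigma_j^*|<1/4$. By compactness,
\[
\Bigl|\sum_{j=0}^Dq_j\sigma_{k+j}\Bigr|<\frac12\qquad\text{for all large }k .
\]
For large $k$, the block $(\sigma_k,\dots,\sigma_{k+D-1})$ therefore determines $\sigma_{k+D}$. Since there are only finitely many blocks, the sequence is eventually periodic.
\end{proof}

\subsection{The Fourier transform of the cavities}
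Let $m\ge1$ be an eventual period of $(\sigma_k)$. Let $J\subset\Z/m\Z$ be the set of residues of the large elements of $\cS$. Put
\[
\omega:=e^{-2\pi\ri/m},\qquad \tau_n:=\sum_{j\in J}\omega^{jn}.
\]
Let $n_0$ be the least $n$ with $0<n<m$ and $\tau_n\ne0$, and let $n_0:=m$ if there is none. By Fourier inversion on $\Z/m\Z$,
\begin{equation}\label{eq:n0}
n_0=m\quad\Longleftrightarrow\quad J=\emptyset\ \text{ or }\ J=\Z/m\Z .
\end{equation}

\begin{prop}\label{prop:U}
For every $M\ge1$ there are smooth functions $c_{n,j}$ on $\Sigma$ such that, for real $s\ge1$,
\begin{equation}\label{eq:U}
(-\ri s)^pF_U(\theta,s)=\sum_{n=n_0}^m\sum_{j=0}^{M-1}c_{n,j}(\theta)s^{-j}e^{\ri ns/m}+O(s^{-M}).
\end{equation}
If $n_0<m$, then there is a constant $c_*\in\CC\setminus\{0\}$, independent of $\theta$, such that
\begin{equation}\label{eq:lead}
c_{n_0,0}(\theta)=c_*\,\alpha_H(\theta)\sinh\frac{n_0\ell(\theta)}m .
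\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1: Construct a model with nearly the same zeros as $F_E$.}
Let $N=3M+1$. For large $|s|$, put
\[
\lambda(s):=\log\frac{b_N^K(\theta,s)}{a_N^K(\theta,s)},\qquad
\lambda^*(s):=\overline{\lambda(\bar s)},\qquad z:=e^{\ri(s-s_*)/m}.
\]
Both $\lambda$ and $\lambda^*$ are holomorphic at $\infty$, where they equal $\ell(\theta)$. Their Taylor coefficients in $1/s$ are smooth in $\theta$. Define
\[
\Psi(s):=\prod_{j\notin J}\bigl(1-\omega^je^{\lambda(s)/m}z\bigr)\prod_{j\in J}\bigl(1-\omega^je^{-\lambda^*(s)/m}z\bigr).
\]
The zeros of $\Psi$ with large real part are simple. They are the solutions $s_k'$ of
\[
\lambda(s)+\ri(s-s_*)=2\pi\ri k\quad(k\notin\cS),\qquad
-\lambda^*(s)+\ri(s-s_*)=2\pi\ri k\quad(k\in\cS).
\]
By \eqref{eq:exp}, $s_k$ satisfies the first equation up to $O(k^{-N})$. Hence $\overline{s_k}$ satisfies the second to the same accuracy. Let $s_k''\in\{s_k,\overline{s_k}\}$ be the zero of $F_E$. Then $s_k'-s_k''=O(k^{-N})$.

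Call $s$ \emph{regular} if $|s-s_k''|\ge1$ for all $k$. At regular points with large real part,
\begin{equation}\label{eq:regular}
|\Psi(s)|\asymp1+|e^{\ri s}|,\qquad |s^pF_E(\theta,s)|\lesssim1+|e^{\ri s}| .
\end{equation}
The second bound follows from Lemma~\ref{lem:PL}.

\textbf{Step 2: Compare $F_E$ with the model.}
For large real $R$, set
\[
C_R(s):=\prod_{|2\pi k-R|\le3R/4}\frac{s-s_k'}{s-s_k''},\qquad
Q(s):=\frac{(-\ri s)^pF_E(\theta,s)\,C_R(s)}{a_N^H(\theta,s)\,\Psi(s)} .
\]
At regular points, $C_R=1+O(R^{1-N})$. The function $Q$ is holomorphic in $|s-R|\le2R/3$, and by \eqref{eq:regular} it is bounded at the regular points of this disc. The non-regular points form disjoint unit discs. By the maximum principle, $Q=O(1)$ in $|s-R|\le R/2$.

On one third of the circle $|s-R|=R/2$ we have $\im s\ge R/4$. There $\Psi-1$ is exponentially small in $R$, and \eqref{eq:upper} gives $Q-1=O(R^{1-N})$. Since $\log|Q-1|$ is subharmonic,
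\[
Q(R)-1=O(R^{(1-N)/3})=O(R^{-M}).
\]
The function $\Psi/C_R-\Psi$ is holomorphic near $R$, and it is $O(R^{1-N})$ at the regular points within distance $2$ of $R$. By the maximum principle, the same bound holds at $R$. Since $(-\ri s)^pF_E=a_N^HQ\Psi/C_R$, we obtain
\begin{equation}\label{eq:model}
(-\ri s)^pF_E(\theta,s)=a_N^H(\theta,s)\Psi(s)+O(s^{-M})\qquad\text{as }s\to+\infty .
\end{equation}

\textbf{Step 3: Expand the model.}
Write $\Psi=1+\sum_{n=1}^m\psi_n(s)z^n$, where each $\psi_n$ is a polynomial in $e^{\lambda/m}$ and $e^{-\lambda^*/m}$. For $0<n<m$ we have $\sum_{j\notin J}\omega^{jn}=-\tau_n$. So, as formal power series in $z$,
\[
\log\Psi=\sum_{n=1}^{m-1}\frac{\tau_n}{n}\bigl(e^{n\lambda/m}-e^{-n\lambda^*/m}\bigr)z^n+O(z^m).
\]
Thus $\psi_n\equiv0$ for $0<n<n_0$. If $n_0<m$, then $\psi_{n_0}(\infty)=(2\tau_{n_0}/n_0)\sinh(n_0\ell/m)$.

Subtracting \eqref{eq:model} from \eqref{eq:exp} for $H$ gives
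\[
(-\ri s)^pF_U=-b_N^Hz^m-a_N^H\sum_{n=n_0}^m\psi_nz^n+O(s^{-M}).
\]
Expanding in powers of $1/s$ yields \eqref{eq:U} and \eqref{eq:lead}, with $c_*=-(2\tau_{n_0}/n_0)e^{-\ri n_0s_*/m}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Proposition~\ref{prop:U} describes $r_U(\theta,\cdot)$ only modulo smooth functions. We must therefore exclude that $U$ ends in a cusp whose volume vanishes to infinite order. The following estimate does this. It rests on the identity $\one_U^2=\one_U$.

\begin{lem}\label{lem:degiorgi}
Fix $\theta_0\in\Sigma$, and let $V(t):=\int_{-\infty}^tr_U(\theta_0,t')\,dt'$. There are $C,b>0$ such that
\[
V(t-\delta)\le C\delta^{-b}\,V(t)^{3/2}\qquad\text{for all }t\in\R,\ 0<\delta\le1 .
\]
\end{lem}

\begin{proof}
We may assume that $V:=V(t)>0$. Choose a smooth function $0\le\chi\le1$, supported in a fixed ball, with $|\partial^\alpha\chi|\lesssim\delta^{-|\alpha|}$. We require that $\chi=1$ at the points of $H$ whose depth in direction $\theta_0$ is at most $t-\delta$, and that $\chi=0$ where this depth is at least $t$. Put $f:=\chi\one_U$. Then
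\begin{equation}\label{eq:fV}
V(t-\delta)\le\|f\|_2^2,\qquad \|\widehat f\|_\infty\le V .
\end{equation}

\textbf{Step 1: Localize the expansion.}
Take $M=2d$ in \eqref{eq:U}. For $w(\xi)\ge1$, this writes $\ft{U}(\xi)$, up to $O(|\xi|^{-p-M})$, as a finite sum of terms $v(\xi)e^{-\ri\phi_n(\xi)}$. Here $\phi_n:=h_H-(n/m)w$, and $v$ is smooth and positively homogeneous of degree $-p-j$.

Let $s\ge2$ and $|\eta|\le cs$, where $c>0$ is a small constant. Then
\[
v(s\theta-\eta)e^{-\ri\phi_n(s\theta-\eta)}
=s^{-p-j}e^{-\ri s\phi_n(\theta)}\,v(\theta-\eta/s)\exp\Bigl(\ri\int_0^1\eta\cdot\nabla\phi_n(\theta-y\eta/s)\,dy\Bigr).
\]
As a function of $1/s$, the product of the last two factors has $k$-th derivative $O((1+|\eta|)^{2k})$. Taylor's formula gives
\[
s^pe^{\ri sh_H(\theta)}\ft{U}(s\theta-\eta)
=\sum_{n=n_0}^m\sum_{j=0}^{M-1}\gamma_{n,j}(\theta,\eta)s^{-j}e^{\ri ns/m}
+O\bigl(s^{-M}(1+|\eta|)^{3M+p}\bigr),
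\]
where $|\gamma_{n,j}|\lesssim(1+|\eta|)^{2M}$. For $|\eta|>cs$ the same formula holds trivially, because the error bound dominates all other terms.

Integrate against $(2\pi)^{-d}\widehat\chi(\eta)\,d\eta$. For $s\ge2$ we obtain
\begin{equation}\label{eq:local}
s^pe^{\ri sh_H(\theta)}\widehat f(s\theta)
=\sum_{n=n_0}^m\sum_{j=0}^{M-1}\gamma_{n,j}'(\theta)s^{-j}e^{\ri ns/m}+O(\delta^{-b/2}s^{-M}),
\end{equation}
with an exponent $b$ that depends only on $d$. The coefficients $\gamma_{n,j}'$ depend on $\chi$, but the implicit constant does not.

\textbf{Step 2: Extrapolate from low frequencies.}
Fix $\theta$ and a coset of $2\pi m\Z$ in $\R$. On this coset, the double sum in \eqref{eq:local} equals $P(1/s)$ for a polynomial $P$ of degree less than $M$.

If $T$ exceeds a constant $T_0$, the coset contains $M$ points of $[T,2T]$ at mutual distances at least $T/(2M)$. At these points, \eqref{eq:fV} and \eqref{eq:local} give
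\[
|P(1/s)|\lesssim VT^p+\delta^{-b/2}T^{-M}.
\]
By Lagrange interpolation, $|P|$ satisfies the same bound on $[0,1/T]$. Using \eqref{eq:local} again, we get
\[
|\widehat f(s\theta)|\lesssim\bigl(VT^p+\delta^{-b/2}T^{-M}\bigr)s^{-p}\qquad\text{for all }s\ge T .
\]
For $s\le T$ we use $|\widehat f|\le V$. Since $2p=d+1$, Plancherel's theorem yields
\[
\|f\|_2^2\lesssim V^2T^d+\delta^{-b}T^{-2M-1}.
\]
The choice $T=T_0(|U|/V)^{1/(2d)}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:basic}(iii), we may assume that $K$ is not centrally symmetric. Put $t_0:=n_0/m$.

\textbf{Step 1: Prove that $r_U(\theta,\cdot)$ vanishes on $(-\infty,t_0)$ for every $\theta$.}
In the expansion of $F_U$ given by \eqref{eq:U}, each term $s^{-p-j}e^{\ri ns/m}$, smoothly cut off to large positive $s$, is the transform of a distribution that is smooth away from $t=n/m$. Negative $s$ is handled by complex conjugation. Since $M$ is arbitrary, $r_U(\theta,\cdot)$ is smooth on $(-\infty,t_0)$.

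Suppose that its support has a least point $t_1<t_0$, and define $V$ as in Lemma~\ref{lem:degiorgi}. Then $V(t_1+\rho)>0$ for all $\rho>0$, while $V(t_1+\rho)=O(\rho^N)$ for every $N$. Put $V_k:=V(t_1+\rho/2+2^{-k-1}\rho)$. Lemma~\ref{lem:degiorgi} gives
\[
V_{k+1}\le C\rho^{-b}2^{b(k+2)}V_k^{3/2}.
\]
Choose $\rho$ so small that $C\rho^{-b}V_0^{1/2}\le16^{-b}$. Induction gives $V_k\le4^{-bk}V_0$. Hence $V(t_1+\rho/2)=0$, a contradiction.

\textbf{Step 2: Prove that $n_0=m$.}
Suppose that $n_0<m$. Fix $\theta$ and put
\[
G(s):=(-\ri s)^pe^{-\ri t_0s}F_U(\theta,s),\qquad c:=c_{n_0,0}(\theta).
\]
By Step 1 and Lemma~\ref{lem:PL}, $G$ is bounded and holomorphic in the upper half-plane. It satisfies $G(-s)=\overline{G(s)}$ on $\R$. Since $r_U\ge0$, we also have $G(\ri y)\ge0$ for $y>0$.

By \eqref{eq:U}, as $R\to\infty$ the functions $G(R\,\cdot)$ converge weak-$*$ in $L^\infty(\R)$. The limit equals $c$ on $(0,\infty)$ and $\bar c$ on $(-\infty,0)$. The Hardy space $H^\infty$ is weak-$*$ closed, and an element of it that is constant on a half-line is constant. So the limit is the constant $c$, and the Poisson formula gives $c=\lim_{R\to\infty}G(\ri R)\ge0$.

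Thus $c_{n_0,0}(\theta)\ge0$ for every $\theta$. Now choose $\theta$ with $\ell(\theta)\ne0$. By \eqref{eq:lead}, and because $\ell$ is odd, $c_{n_0,0}(\theta)$ and $c_{n_0,0}(-\theta)$ are non-zero and have a negative ratio. This contradiction proves that $n_0=m$.

\textbf{Step 3: Identify $E$.}
Now $t_0=1$, so $U$ is null by Step 1, and $E=H$. Apply \eqref{eq:exp} to $H$. It shows that the imaginary parts of the large zeros of $F_H(\theta,\cdot)$ tend to $\log(\alpha_H(-\theta)/\alpha_H(\theta))$. By \eqref{eq:n0}, this limit equals $\ell(\theta)$ for all $\theta$, or else it equals $-\ell(\theta)$ for all $\theta$.

For $L=H$ and $L=K$, as $s\to+\infty$,
\[
s^{2p}|F_L(\theta,s)|^2=\alpha_L(\theta)^2+\alpha_L(-\theta)^2-2\alpha_L(\theta)\alpha_L(-\theta)\cos(s-s_*)+o(1).
\]
So \eqref{eq:data} gives $\alpha_H(\theta)\alpha_H(-\theta)=\alpha_K(\theta)\alpha_K(-\theta)$. Combining the two relations, we find that $\alpha_H=\alpha_K$ or $\alpha_H=\alpha_{-K}$. By Minkowski's uniqueness theorem, $H$ is a translate of $K$ or of $-K$.
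\end{proof}

\section{Proof of Theorem \ref{thm:stable}}\label{sec:stable}

\begin{proof}[Proof of Theorem \ref{thm:stable}(i)]
Suppose that $\bigl\||\ft{E_n}|-|\ft{K}|\bigr\|_2\to0$ while $\dist(E_n,K)\ge\epsilon$. Then $|\ft{E_n}|^2\to|\ft{K}|^2$ in $L^1$, so $g_{E_n}\to g_K$ uniformly. In particular $|E_n|\to|K|$, and $\int g_{E_n}=|E_n|^2\to\int g_K$. With $R$ the diameter of $K$, it follows that
\[
\int_{E_n}|E_n\setminus B(y,R)|\,dy=\int_{|x|>R}g_{E_n}(x)\,dx\longrightarrow0 .
\]
After translating each $E_n$, we may therefore assume that $|E_n\setminus B(0,R)|\to0$.

The quantity $\|\one_{E_n}(\cdot+x)-\one_{E_n}\|_1=2(g_{E_n}(0)-g_{E_n}(x))$ tends to $0$ with $x$, uniformly in $n$. By the Kolmogorov--Riesz theorem, a subsequence of $\one_{E_n}$ converges in $L^1$ to an indicator function $\one_E$. The set $E$ satisfies \eqref{eq:data} and $\dist(E,K)\ge\epsilon$. This contradicts Theorem~\ref{thm:main}.
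\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}(ii)]
Let $\mathcal O_n$ be the set of convex bodies $L$ such that $|\ft{E}|=|\ft{L}|$ implies $\dist(E,L)<1/n$. Hausdorff convergence of convex bodies implies convergence of their indicator functions in $L^1$ and in $L^2$. So, by (i) and the triangle inequality, $\mathcal O_n$ contains a neighborhood of every body of class $C^\infty_+$. These bodies are dense. Hence $\bigcap_n\mathcal O_n$ is residual. The infimum defining $\dist$ is attained when it is zero, so each member of this intersection is determined among all measurable sets.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{sec:three}

Of the preceding results, this section uses only Lemma~\ref{lem:basic}. For a unit vector $u$, write $C_L(u,\delta):=\{x\in L:x\cdot u>h_L(u)-\delta\}$. Let $w$ again be the common width function of $H$ and $K$.

\begin{proof}[Proof of Theorem \ref{thm:three}]
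\textbf{Step 1: Bound the caps of $E$ from below.}
By the hypothesis on enclosing balls, $K$ is a Minkowski summand of a ball of radius $R_2$ \cite[Section~3.2]{Schneider}. Since $H-H=K-K$, the body $H$ is a summand of a ball of radius $2R_2$. Thus, if $u$ is an outer normal at $y\in\partial H$, then
\[
C_H(u,\delta)\subset B\bigl(y,2\sqrt{R_2\delta}\bigr),\qquad |C_H(u,\delta)|\lesssim\delta^2 .
\]
The inner balls give $|C_K(u,\delta)|\gtrsim\delta^2$ for small $\delta$. Integrating $g_K=g_E$ over $\{x\cdot u>w(u)-\delta\}$ yields
\[
|C_K(u,\delta/2)|\,|C_K(-u,\delta/2)|\le|E\cap C_H(u,\delta)|\,|C_H(-u,\delta)| .
\]
Hence $|E\cap C_H(u,\delta)|\gtrsim\delta^2$, uniformly in $u$.

\textbf{Step 2: Prove that almost every point of $\partial H$ lies in $\partial^*E$.}
Place the origin in the interior of $H$. The function $\one_E$ has bounded variation, so it has an inner trace $T$ on $\partial H$, with values in $\{0,1\}$. This trace satisfies
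\[
\lim_{\delta\to0}\frac1\delta\int_0^\delta\int_{\partial H}\bigl|\one_E((1-t)y)-T(y)\bigr|\,d\cH^2(y)\,dt=0 .
\]
Almost every point where $T=1$ belongs to $\partial^*E$, and there $E$ and $H$ have the same normal.

Fix $y_0\in\partial H$ and a small $\rho>0$. For small $\delta$, the set $\partial H\cap B(y_0,\rho)$ contains at least a constant times $\rho^2/\delta$ points at mutual distances greater than $4\sqrt{R_2\delta}$. The caps of depth $\delta$ at these points are disjoint. They lie in
\[
\{(1-t)y:\ y\in\partial H\cap B(y_0,2\rho),\ 0\le t\le C\delta\},
\]
where $C$ depends only on $H$. By Step 1, they contain a part of $E$ of volume $\gtrsim\rho^2\delta$. Letting $\delta\to0$ gives
\[
\int_{\partial H\cap B(y_0,2\rho)}T\,d\cH^2\gtrsim\rho^2 .
\]
So $\{T=0\}$ has no density point, and $T=1$ almost everywhere.

\textbf{Step 3: Compare volumes.}
By Step 2 and Lemma~\ref{lem:basic}(ii),
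\begin{equation}\label{eq:per}
\int_{\partial H}w(\nu)\,d\cH^2\le\int_{\partial^*E}w(\nu)\,d\cH^2=\int_{\partial K}w(\nu)\,d\cH^2 .
\end{equation}
Let $L\subset\R^3$ be a convex body with width function $w$. In terms of the mixed volume $\mathsf V(L,L,-L)$,
\[
|L-L|=2|L|+6\mathsf V(L,L,-L),\qquad \int_{\partial L}w(\nu)\,d\cH^2=3|L|+3\mathsf V(L,L,-L).
\]
Eliminating the mixed volume gives the classical relation
\[
4|L|=2\int_{\partial L}w(\nu)\,d\cH^2-|L-L| .
\]
Apply it to $H$ and to $K$. Since $H-H=K-K$, inequality \eqref{eq:per} gives $|H|\le|K|=|E|$. As $E\subset H$, we conclude that $E=H$.
\end{proof}

\end{document}
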